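\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\der}{\mathrm{d}}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}

\title{A monotonicity proof of the likelihood approximation for stationary
determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a stationary determinantal point process (DPP) involves a
kernel that depends on the observation window and can rarely be computed.
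Poinas and Lavancier proposed an explicit approximation. They proved that on
$\Z^d$ its normalized error vanishes almost surely as the window grows,
uniformly in the parameter. We give a short deterministic proof of this
theorem. The error can only increase when a point is added, so it lies between
its values at the empty and the full configuration. These values are given by
remainders in Szeg\H{o}'s limit theorem, which one Taylor expansion controls.
The proof needs fewer assumptions, covers every configuration, and gives the
exact order of the worst error. A separate argument, built on the same
monotonicity, extends the almost sure convergence to $\R^d$.
\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) are standard models for repulsive point
patterns in spatial statistics \cite{LMR} and machine learning \cite{KT}. We
consider a parametric family of stationary DPPs on $\Z^d$ or $\R^d$, and one
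realization observed through a growing window $W$.

The density of a DPP on $W$ goes back to Macchi \cite{Macchi}. It is
proportional to the product of a Fredholm determinant and the determinant of a
kernel $L_{[W]}$ evaluated at the data. Both factors depend on a spectral
decomposition that is usually unknown. Poinas and Lavancier \cite{PL} replace
the first factor by its large-window asymptotics, and $L_{[W]}$ by a
translation invariant kernel $L$. Their main theorem
\cite[Propositions 3.1 and 3.2, Corollary 3.3]{PL} justifies the first
replacement on $\Z^d$ and $\R^d$, and the second on $\Z^d$. The two factors
receive separate proofs. The first is expanded in a series of multiple
integrals, each of which is estimated near the boundary. The second is handled
with an operator Schur complement, an eigenvalue bound from \cite{BF}, the
concentration inequality of Pemantle and Peres \cite{PP} and the
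Borel--Cantelli lemma. We know of no other proof of the full theorem.

Our starting point is that the approximation error is a monotone function of
the observed configuration. On $\Z^d$ it is then enough to examine the empty
configuration and the full one. For these two, every determinant is a Toeplitz
determinant, so the estimate that controls the first factor controls the second
as well. The complete proof occupies Sections~\ref{sec:det} and
\ref{sec:mono}. It uses Parseval's identity, Taylor's formula, completion of a
square and Cramer's rule, and no probability.

On $\R^d$ there is no full configuration, and convergence is stated as an open
problem in \cite{PL}. The monotonicity argument also shows that one point
changes the error by a bounded amount, however close it is to the others. This
lets us settle the continuous case, with some extra work that plays no part in
the proof of the main theorem.

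The ingredients have earlier sources, although we prove all that we use. The
limit of the first factor is a form of Szeg\H{o}'s theorem; see \cite{ST} for
DPPs. Lemma~\ref{lem:szego} is essentially the logarithmic case of the
refinement of the Berezin--Lieb inequality by Laptev and Safarov \cite{LS}. The
inequality $L_{[W]}\leq L$ appears in \cite{GY} and \cite[Lemma 7.1]{PL}. Its
consequence \eqref{cramer} is an instance of the monotonicity of Schur
complements \cite{Hay}, and is a finite-volume counterpart of the comparison of
conditional intensities by Georgii and Yoo \cite[Theorem 3.7]{GY}. What we add
is the reduction to two configurations and the treatment of close points in
$\R^d$.

Section~\ref{sec:def} fixes the notation and Section~\ref{sec:lik} states the
results. Examples follow in Section~\ref{sec:appli} and closing remarks in
Section~\ref{sec:concl}. The proofs are in Section~\ref{sec:proofs}. The
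appendix serves only the extension to $\R^d$.

\section{Definitions and notation}\label{sec:def}

Let $\X$ be $\Z^d$ or $\R^d$, with counting or Lebesgue measure $\nu$, and let
$\X^*$ be $[0,1]^d$ or $\R^d$ accordingly. We set
$\hat f(t)=\int_\X f(x)e^{-2i\pi\langle t,x\rangle}\der\nu(x)$ for $t\in\X^*$.
A window is a compact set $W\subset\X$ with $|W|:=\nu(W)>0$, and $\cP$ is the
orthogonal projection of $L^2(\X)$ onto $L^2(W)$. The identities of these two
spaces are $\cI$ and $\cI_W$. For a kernel $F$ and a finite set $\xi$, let
$F[\xi]=(F(x,y))_{x,y\in\xi}$, with $\det F[\emptyset]=1$. We write $A\leq B$
when $B-A$ is positive semi-definite.

For a bounded real function $g$ on $\X^*$, let $T(g)$ be the operator on
$L^2(\X)$ that multiplies Fourier transforms by $g$, and let
$T_W(g)=\cP T(g)\cP$, acting on $L^2(W)$.

Every DPP kernel below has the form $K(x,y)=K_0(y-x)$, where $K_0$ is the
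inverse Fourier transform of an even integrable function $\hat K_0$ with
\[
0\leq \hat K_0\leq M<1 .
\]
For a family $\{K^\theta,\theta\in\Theta\}$, the constant $M$ does not depend on
$\theta$. The DPP with kernel $K$ is the point process whose joint intensities
are $\rho_k(x_1,\dots,x_k)=\det(K(x_i,x_j))_{i,j\leq k}$. Put
$\cK=T(\hat K_0)$, $\cK_W=T_W(\hat K_0)$ and
\[
\cL=(\cI-\cK)^{-1}-\cI,\qquad
\cL_{[W]}=(\cI_W-\cK_W)^{-1}-\cI_W=\cK_W(\cI_W-\cK_W)^{-1}.
\]
Then $\cL=T(\hat L_0)$ has kernel $L(x,y)=L_0(y-x)$, where
$\hat L_0=\hat K_0/(1-\hat K_0)$. The kernel of $\cL_{[W]}$ is denoted by
$L_{[W]}$. On $\R^d$ we take its continuous version, written out in
\eqref{kernels}.

Two quantities will measure the error. If $g$ is bounded between two positive
constants and $g-1$ is integrable, its \emph{Szeg\H{o} remainder} is
\[
S_W(g)=\logdet T_W(g)-|W|\int_{\X^*}\log g(t)\,\der t,
\]
where the (Fredholm) determinant is the product of the eigenvalues. The
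\emph{boundary term} is the squared Hilbert--Schmidt norm
$\beta_W(g)=\|(\cI-\cP)T(g)\cP\|_{\rm HS}^2$. In particular,
\begin{equation}\label{beta}
\beta_W(1-\hat K_0)=\beta_W(\hat K_0)
=\int_W\int_{W^C}K_0(y-x)^2\,\der\nu(y)\der\nu(x).
\end{equation}

\section{Likelihood of DPPs}\label{sec:lik}

\subsection{The likelihood and its approximation}

For a configuration $X$ observed in $W$, the normalized log-likelihood
\cite{Macchi} and its approximation \cite{PL} are
\begin{align*}
l(\theta|X)&=1+\frac1{|W|}\logdet(\cI_W-\cK^\theta_W)
 +\frac1{|W|}\logdet L^\theta_{[W]}[X\cap W],\\
\tilde l(\theta|X)&=1+\int_{\X^*}\log(1-\hat K_0^\theta(t))\,\der t
 +\frac1{|W|}\logdet L^\theta[X\cap W].
\end{align*}
We omit $\theta$ when it is fixed. With $\xi=X\cap W$, the error
$|W|(\tilde l-l)$ equals
\begin{equation}\label{error}
\Delta_W(\xi):=D_W(\xi)-S_W(1-\hat K_0),\qquad\text{where}\quad
D_W(\xi):=\log\frac{\det L[\xi]}{\det L_{[W]}[\xi]}.
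\end{equation}

\subsection{Theoretical results}

Let $\partial_rW$ be the set of points of $W$ within distance $r$ of $W^C$.
Limits are taken as $n\to\infty$ along windows $W=W_n$ with the following
property.

\medskip
\noindent{\bf Condition $(\mathcal W)$}: for every $r>0$,
$|\partial_rW_n|=o(|W_n|)$.
\medskip

This is weaker than the condition of the same name in \cite{PL}. There, the
boundary strips must be negligible for some widths $r_n\to\infty$, the windows
must increase to $\X$, and
\begin{equation}\label{growth}
\sum_n e^{-\varepsilon|W_n|}<\infty\quad\text{for all }\varepsilon>0.
\end{equation}

We begin with the term that does not depend on the data.

\begin{prop}\label{prop:det}
Let $\X=\Z^d$ or $\R^d$. Assume $(\mathcal W)$, and that $|K_0^\theta|\leq G$
for all $\theta\in\Theta$, for some $G\in L^2(\X)$. Then
\[
\sup_{\theta\in\Theta}\left|\frac1{|W_n|}\logdet(\cI_{W_n}-\cK^\theta_{W_n})
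-\int_{\X^*}\log(1-\hat K_0^\theta(t))\,\der t\right|\longrightarrow0.
\]
\end{prop}

This contains \cite[Proposition 3.1]{PL}. Indeed, under the assumptions made
there, $G=\sup_\theta|K_0^\theta|$ is integrable and bounded by
$\sup_\theta K_0^\theta(0)<\infty$, hence square integrable.

The next result describes the whole error on the lattice, for any window.

\begin{prop}\label{prop:mono}
Let $\X=\Z^d$ and $0<m\leq\hat K_0\leq M<1$. Then $\Delta_W(\xi)$ is
non-decreasing in $\xi\subset W$ for inclusion, and
\begin{equation}\label{sandwich}
-S_W(1-\hat K_0)=\Delta_W(\emptyset)\leq\Delta_W(\xi)\leq\Delta_W(W)
=S_W(\hat L_0)-S_W(\hat K_0).
\end{equation}
Moreover,
\begin{equation}\label{rate}
\frac{\beta_W(\hat K_0)}2\leq\max_{\xi\subset W}|\Delta_W(\xi)|
\leq\frac{\beta_W(\hat K_0)}{2m^2(1-M)^4}.
\end{equation}
\end{prop}

\begin{corr}\label{cor}
Let $\X=\Z^d$. In addition to the assumptions of Proposition~\ref{prop:det},
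suppose that $\hat K_0^\theta\geq m>0$ for all $\theta$. Then
\[
\sup_{\theta\in\Theta}\,\sup_{X\subset\Z^d}
|\tilde l(\theta|X)-l(\theta|X)|\longrightarrow0
\qquad\text{and}\qquad
\sup_{\theta\in\Theta}\,\max_{\xi\subset W_n}
\frac{|D^\theta_{W_n}(\xi)|}{|W_n|}\longrightarrow0.
\]
\end{corr}

To compare with \cite[Proposition 3.2 and Corollary 3.3]{PL}, we recall their
assumptions on the kernels.

\medskip
\noindent{\bf Condition $(\mathcal H)$}: $\Theta\subset\R^p$ is compact, the map
$(\theta,t)\mapsto\hat K_0^\theta(t)$ is continuous with values in $(0,M]$, and
$|K_0^\theta(x)|\leq G(x):=C/(1+\|x\|^{d+\tau})$ for some $C,\tau>0$.
\medskip

This $G$ is square integrable, and on the lattice $\hat K_0^\theta(t)$ has a
positive minimum $m$ over the compact set $\Theta\times[0,1]^d$.
Corollary~\ref{cor} therefore contains both results of \cite{PL}. Almost sure
convergence is strengthened to convergence uniform over all configurations, and
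\eqref{growth} is not needed.

\subsection{Extension to continuous DPPs}

The almost sure statement carries over to $\R^d$, even when the model is
misspecified.

\begin{prop}\label{prop:cont}
Let $\X=\R^d$ and assume $(\mathcal H)$, $(\mathcal W)$ and \eqref{growth}. If
$X$ is a stationary DPP, for instance with kernel $K^{\theta^*}$ for some
$\theta^*\in\Theta$, then almost surely
\[
\sup_{\theta\in\Theta}|\tilde l(\theta|X)-l(\theta|X)|\longrightarrow0.
\]
\end{prop}

\section{Application to standard parametric families}\label{sec:appli}

On $\Z^d$, take $W_n=\{1,\dots,n\}^d$. For $z\neq0$, the number of sites
$x\in W_n$ with $x+z\notin W_n$ lies between $n^{d-1}$ and $\|z\|_1n^{d-1}$.
Under $(\mathcal H)$ the series $\sum_z\|z\|_1G(z)^2$ converges, so
\eqref{beta} and \eqref{rate} give
\[
\sup_{\theta\in\Theta}\,\sup_{X\subset\Z^d}
|\tilde l(\theta|X)-l(\theta|X)|=O(1/n).
\]
This order is exact as soon as $K_0^\theta(z)\neq0$ for some $\theta$ and some
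$z\neq0$.

On $\R^d$, consider the families of \cite[Table 1]{PL}, with parameters in a
compact set on which the intensity is positive and strictly below its maximal
value. The Gaussian, Cauchy and Whittle--Mat\'ern families satisfy
$(\mathcal H)$ with $\tau=1$, so Proposition~\ref{prop:cont} applies to them.
The Bessel kernel is $O(\|x\|^{-(d+1)/2})$. It is covered by
Proposition~\ref{prop:det}, although it is not integrable, but not by
Proposition~\ref{prop:cont}.

\section{Conclusion}\label{sec:concl}

On the lattice, the accuracy of the approximation of \cite{PL} does not depend
on the law of the data. The worst configuration is the empty or the full one,
and its error is comparable to the boundary term \eqref{beta}. In the continuum,
the law of the data is used only to show that few points lie near the boundary
or very near each other. We have not treated the data-dependent term when
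$\hat K_0$ has zeros, nor the consistency of the maximizers of $l$ and
$\tilde l$.

\section{Proofs of Section \ref{sec:lik}}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:det}}\label{sec:det}

\begin{lem}\label{lem:szego}
If $0<a\leq g\leq b$ and $g-1$ is integrable on $\X^*$, then
\[
\frac{\beta_W(g)}{2b^2}\leq S_W(g)\leq\frac{\beta_W(g)}{2a^2}.
\]
\end{lem}

\begin{proof}
Since $g-1\in L^2(\X^*)$, the self-adjoint operator $T_W(g)-\cI_W$ is
Hilbert--Schmidt. So $L^2(W)$ has an orthonormal basis $(\phi_j)$ with
$T_W(g)\phi_j=\lambda_j\phi_j$. By Plancherel's theorem,
$\mu_j(\der t)=|\hat\phi_j(t)|^2\der t$ is a probability measure under which $g$
has mean $\lambda_j\in[a,b]$ and variance
\[
\sigma_j^2=\|T(g)\phi_j-\lambda_j\phi_j\|_2^2=\|(\cI-\cP)T(g)\phi_j\|_2^2 .
\]
Expand $\log g$ about $\lambda_j$ by Taylor's formula with second-order
remainder, and integrate against $\mu_j$. The linear term disappears, leaving
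\[
\frac{\sigma_j^2}{2b^2}\leq\log\lambda_j-\int\log g\,\der\mu_j
\leq\frac{\sigma_j^2}{2a^2}.
\]
Now sum over $j$. We have $\sum_j\sigma_j^2=\beta_W(g)<\infty$, and Parseval's
identity for $x\mapsto e^{2i\pi\langle t,x\rangle}$ in $L^2(W)$ gives
$\sum_j|\hat\phi_j(t)|^2=|W|$. As $\log g$ is integrable, all the series
converge absolutely, and the middle terms add up to $S_W(g)$.
\end{proof}

By the lemma,
$0\leq S_W(1-\hat K_0^\theta)\leq\beta_W(\hat K_0^\theta)/(2(1-M)^2)$. Split
\eqref{beta} according to whether $x\in\partial_rW$:
\[
\frac{\beta_W(\hat K_0^\theta)}{|W|}\leq
\frac{|\partial_rW|}{|W|}\|G\|_2^2+\int_{\|z\|>r}G(z)^2\der\nu(z).
\]
Taking $W=W_n$ and letting $n\to\infty$, then $r\to\infty$, we obtain
\begin{equation}\label{small}
\sup_{\theta\in\Theta}\beta_{W_n}(\hat K_0^\theta)=o(|W_n|),
\end{equation}
which proves the proposition.\qed

\subsection{Proof of Proposition \ref{prop:mono} and Corollary \ref{cor}}
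\label{sec:mono}

For a bounded, positive, invertible operator $A$ on a real Hilbert space,
completing the square gives
\begin{equation}\label{var}
\langle v,A^{-1}v\rangle=\max_u\big(2\langle u,v\rangle-\langle u,Au\rangle\big).
\end{equation}
The maximum decreases when $A$ increases, so inversion reverses the order. It
also decreases when $u$ is restricted to a subspace. With $A=\cI-\cK$ and the
subspace $L^2(W)$, this says that
$(\cI_W-\cK_W)^{-1}\leq\cP(\cI-\cK)^{-1}\cP$. Hence
\[
m\,\cI_W\leq\cK_W\leq\cL_{[W]}\leq T_W(\hat L_0).
\]
Passing to principal submatrices, $L_{[W]}[\xi]\leq L[\xi]$ for all
$\xi\subset W$, and both matrices are positive definite. For $y\in\xi$,
Cramer's rule then yields
\begin{equation}\label{cramer}
D_W(\xi)-D_W(\xi\setminus\{y\})
=\log\frac{(L_{[W]}[\xi]^{-1})_{yy}}{(L[\xi]^{-1})_{yy}}\geq0 .
\end{equation}
So $D_W$ and $\Delta_W$ are non-decreasing. At one extreme,
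$D_W(\emptyset)=0$. At the other, the identities
$\det\cL_{[W]}=\det T_W(\hat K_0)/\det T_W(1-\hat K_0)$ and
$\log\hat L_0=\log\hat K_0-\log(1-\hat K_0)$ give
\[
D_W(W)=S_W(\hat L_0)-S_W(\hat K_0)+S_W(1-\hat K_0).
\]
In view of \eqref{error}, this proves \eqref{sandwich}.

We have $1-M\leq1-\hat K_0\leq1$ and $\hat L_0\geq\hat K_0\geq m$. Applying
Lemma~\ref{lem:szego} to the three remainders in \eqref{sandwich}, we get
\[
\frac{\beta_W(\hat K_0)}{2}\leq-\Delta_W(\emptyset)
\leq\frac{\beta_W(\hat K_0)}{2(1-M)^2},\qquad
\Delta_W(W)\leq S_W(\hat L_0)\leq\frac{\beta_W(\hat L_0)}{2m^2}.
\]
Finally, $2\beta_W(g)=\|\cP T(g)-T(g)\cP\|_{\rm HS}^2$, so the identity
\[
\cP\cL-\cL\cP=(\cI-\cK)^{-1}(\cP\cK-\cK\cP)(\cI-\cK)^{-1}
\]
shows that $\beta_W(\hat L_0)\leq(1-M)^{-4}\beta_W(\hat K_0)$. This proves
\eqref{rate}.

The first limit in Corollary~\ref{cor} follows from \eqref{rate} and
\eqref{small}. So does the second, because
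$D_W(\xi)=\Delta_W(\xi)-\Delta_W(\emptyset)$.\qed

\subsection{Proof of Proposition \ref{prop:cont}}

By \eqref{error} and Proposition~\ref{prop:det}, it suffices to show that
$\sup_\theta|D^\theta_{W_n}(X\cap W_n)|=o(|W_n|)$ almost surely. Call a set
$r$-separated if its points are at mutual distance at least $r$, and let $B_r$
be a ball of radius $r$.

We first bound the effect of one point. For every finite $\xi\subset W$,
Lemmas~\ref{lem:kernels} and \ref{lem:sep} show that $L_{[W]}[\xi]$ is positive
definite and that $L_{[W]}[\xi]\leq L[\xi]\leq(1-M)^{-1}L_{[W]}[\xi]$. The
identity in \eqref{cramer} therefore gives, for $y\in\xi$,
\begin{equation}\label{onepoint}
0\leq D_W(\xi)-D_W(\xi\setminus\{y\})\leq c:=-\log(1-M).
\end{equation}

Next we check that
$\eta(R):=\sup_\theta\int_{\|z\|>R}L_0^\theta(z)^2\der z$ tends to $0$ as
$R\to\infty$. In the $L^2$ expansion
$L_0^\theta=\sum_{j\geq1}(K_0^\theta)^{*j}$, the $j$-th convolution power has
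norm at most $M^{j-1}\|G\|_2$. Its modulus is also bounded by $G^{*j}$, which is
in $L^2$ because $G\in L^1\cap L^2$. By dominated convergence,
\[
\eta(R)^{1/2}\leq\sum_{j\geq1}\min\Big(M^{j-1}\|G\|_2,\
\|G^{*j}\mathbf 1_{\{\|z\|>R\}}\|_2\Big)\longrightarrow0.
\]

Now let $R\geq r$, let $\zeta\subset W\setminus\partial_RW$ be $r$-separated,
and put $A=L_{[W]}[\zeta]$ and $B=L[\zeta]$. The open balls of radius $r/2$
centred on $\zeta$ are disjoint and contained in $W$, so $\zeta$ has at most
$|W|/|B_{r/2}|$ points. By Lemmas~\ref{lem:kernels} and \ref{lem:sep}, we have
$B\geq A\geq\delta_rI$, and the diagonal entries of $B-A$ are at most $\eta(R)$.
As in \cite[Section 7.2]{PL}, we apply $\log(1+s)\leq s$ to the eigenvalues of
$A^{-1/2}(B-A)A^{-1/2}$:
\begin{equation}\label{separated}
D_W(\zeta)\leq\frac{\tr(B-A)}{\delta_r}
\leq\frac{\eta(R)}{\delta_r|B_{r/2}|}\,|W|.
\end{equation}

Fix $\varepsilon>0$ and take $r$ from Lemma~\ref{lem:delete}. Then choose
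$R\geq r$ with $\eta(R)\leq\varepsilon\delta_r|B_{r/2}|$. Apply
\eqref{separated} to the set provided by that lemma, and put the deleted points
back one at a time using \eqref{onepoint}. Almost surely, for all large $n$,
\[
0\leq D^\theta_{W_n}(X\cap W_n)\leq(1+3c)\,\varepsilon|W_n|
\qquad\text{for all }\theta\in\Theta.
\]
Letting $\varepsilon\to0$ along a sequence ends the proof.\qed

\appendix
\section{Technical lemmas}

In this appendix $\X=\R^d$ and the assumptions of Proposition~\ref{prop:cont}
are in force. The first lemma contains a pointwise form of the bounds in
\cite[Lemma 7.1]{PL}.

\begin{lem}\label{lem:kernels}
For every finite $\xi\subset W$ and every $y\in W$,
\begin{gather*}
K[\xi]\leq L_{[W]}[\xi]\leq L[\xi]\leq(1-M)^{-1}K[\xi],\\
L(y,y)-L_{[W]}(y,y)\leq\int_{W^C}L_0(z-y)^2\der z.
\end{gather*}
\end{lem}

\begin{proof}
Put $A=\cI-\cK$, $A_W=\cI_W-\cK_W$ and $k_y=K(\cdot,y)$. Since
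$\cL=\cK+\cK A^{-1}\cK$, and likewise on $W$, the continuous kernels are
\begin{equation}\label{kernels}
\begin{aligned}
L(x,y)&=K(x,y)+\langle k_x,A^{-1}k_y\rangle,\\
L_{[W]}(x,y)&=K(x,y)+\langle\cP k_x,A_W^{-1}\cP k_y\rangle.
\end{aligned}
\end{equation}
Restricting $u$ to $L^2(W)$ in \eqref{var} gives
$0\leq\langle\cP v,A_W^{-1}\cP v\rangle\leq\langle v,A^{-1}v\rangle$. Taking $v$
in the span of $(k_x)_{x\in\xi}$ proves the first two matrix inequalities. The
third holds because $\hat L_0\leq\hat K_0/(1-M)$, and a function with
non-negative Fourier transform is a positive semi-definite kernel.

For the diagonal bound, take $v=k_y$, $w=A^{-1}v=L_0(\cdot-y)$ and $u=\cP w$.
Then, by \eqref{var} for $A_W$ and the inequality $A\leq\cI$,
\begin{align*}
\langle v,A^{-1}v\rangle
&=2\langle u,v\rangle-\langle u,Au\rangle+\langle w-u,A(w-u)\rangle\\
&\leq\langle\cP v,A_W^{-1}\cP v\rangle+\|w-\cP w\|_2^2.\qedhere
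\end{align*}
\end{proof}

The second lemma is a case of \cite[Theorem 5]{BF}, and we follow the argument
of that paper.

\begin{lem}\label{lem:sep}
For every $r>0$ there is $\delta_r>0$ such that $K^\theta[\zeta]\geq\delta_rI$
for all $\theta\in\Theta$ and all finite $r$-separated sets $\zeta$.
\end{lem}

\begin{proof}
Let $\hat\psi$ be a smooth, even, compactly supported probability density. Then
$\psi(0)=1$ and $\psi(z)=O(\|z\|^{-d-1})$. By comparison with an integral over
disjoint balls of radius $r/2$, the sums
$\sum_{y\in\zeta\setminus\{x\}}\|y-x\|^{-d-1}$, $x\in\zeta$, are bounded in
terms of $r$ and $d$ alone. So for some large $s$ independent of $\zeta$, the
matrix $\Psi=(\psi(s(y-x)))_{x,y\in\zeta}$ has unit diagonal and off-diagonal
absolute row sums at most $1/2$. Thus $\Psi\geq I/2$. The Fourier transform $h$
of $\psi(s\,\cdot)$ is bounded and compactly supported. By $(\mathcal H)$, there
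is $\delta_r>0$ with $\hat K_0^\theta\geq2\delta_rh$ for all $\theta$, and then
$K^\theta[\zeta]\geq2\delta_r\Psi\geq\delta_rI$.
\end{proof}

\begin{lem}\label{lem:delete}
For every $\varepsilon>0$ there is $r>0$ with the following property. For each
$R>0$, almost surely for all large $n$, one can delete at most
$3\varepsilon|W_n|$ points from $X\cap W_n$ so as to leave an $r$-separated
subset of $W_n\setminus\partial_RW_n$.
\end{lem}

\begin{proof}
Let $\rho$ be the intensity of $X$. Hadamard's inequality gives
$\rho_j\leq\rho^j$ for all $j$. Choose $r$ with
$\rho^2|B_r|\leq\varepsilon e^{-2}$, call two points close if their distance is
less than $r$, and let $k=\lceil\varepsilon|W_n|\rceil$. The expected number of
$k$-point subsets of $X\cap\partial_RW_n$, and that of families of $k$ disjoint
close pairs in $X\cap W_n$, are at most
\[
\frac{(\rho|\partial_RW_n|)^k}{k!}\qquad\text{and}\qquad
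\frac{(\rho^2|B_r||W_n|)^k}{k!}
\]
respectively. For large $n$, both are at most
$(ke^{-2})^k/k!\leq e^{-k}\leq e^{-\varepsilon|W_n|}$. By \eqref{growth} and the
Borel--Cantelli lemma, almost surely no such subset or family exists for large
$n$. Delete the points in $\partial_RW_n$ and those of a maximal family of
disjoint close pairs. This removes at most $3(k-1)\leq3\varepsilon|W_n|$ points,
and by maximality no close pair remains.
\end{proof}

\end{document}
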